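# Exact Consistency Conditions for Distributed Bayesian Filtering with Range-Dependent Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots exchange binary readings to locate a static target in a compact convex field. We assume bounded sensing positions, a prior density bounded above and below, and detection probabilities that lie strictly between 0 and 1 and vary smoothly, with nonzero slope, in the squared range. When motion and communication are independent of the readings, we give a necessary and sufficient condition for consistency at all interior locations, and we find the exact decay exponent of the posterior. Under feedback motion on a fixed connected network, we determine which interior points keep posterior mass, for almost every target location. Counterexamples show that neither "almost every" nor range dependence can be dropped.

# 1 Introduction

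A team of robots without a fusion center can locate a target by passing information between neighbors. The messages may carry processed statistics or raw measurements (Hlinka et al., 2013). In either case, the basic question is whether each robot's posterior concentrates at the true location.

For methods that pass statistics, exponential convergence over finitely many hypotheses is well understood (Nedić et al., 2017; Lalitha et al., 2018). Tsiligkaridis (2026) gives error bounds of this kind for adaptive sensing.

For methods that pass measurements, the manuscript *Distributed Bayesian Filtering by using Observation Exchange Strategy* proposes local exchange of observations (LEO) and a distributed Bayesian filter (DBF); see also Liu et al. (2017). Its Theorems 1 and 2 assert consistency on a fixed connected network, for sensors that are static or visit finitely many positions. The proofs compare the truth with one candidate at a time. They also need an unstated geometric hypothesis, since collinear range sensors cannot tell a target from its mirror image.

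The closest later result we know is by Selvaratnam et al. (2017, Theorem III.4). They allow general detection functions and bounded trajectories. However, the target must lie on a finite grid, and the information against each false grid point must grow like $n^p$ with $p>1/2$.

For a continuous parameter, work on point estimators commonly assumes a nondegenerate limiting sensor distribution (Zeng et al., 2022), or excitation that outgrows a logarithm (Lai and Wei, 1982; Guo and Zhang, 2026). Mere divergence of the information is known to suffice in three settings:

- finite parameter sets (Kakutani, 1948; Wu, 1981);
- linear and canonical-link regression with fixed designs (Lai et al., 1978; Chen et al., 1999);
- prior-almost every parameter in adaptive linear regression with Gaussian or log-concave noise (Sternby, 1977; Hu, 1996).

Hu (1998) gives sufficient conditions for Bayes estimates in nonlinear sequential designs. For a continuous posterior there is an additional obstacle: a false region can win through its volume even when each of its points loses in likelihood.

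This paper makes three contributions. All concern a static target and the field, prior and smooth range-dependent sensors of Section 2.

1. Let motion and communication be independent of the readings. The DBF is consistent at every interior location **if and only if** the squared distances of the received sensing positions from each hyperplane crossing the field have infinite sum. The divergence may be arbitrarily slow, and the network may be directed, time-varying and lossy. We also obtain matching almost sure upper and lower exponents, with no $\log n$ correction (Theorem 1 and Corollary 1).
2. Under arbitrary feedback motion on a fixed connected network, for almost every target location, the posterior leaves all distinguishable points and keeps mass near all indistinguishable interior points (Theorem 2).
3. The exceptional set in Theorem 2 can be nonempty. Also, adding one correctly modelled elliptical sensor can make a consistent filter converge to a wrong point (Section 4).

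# 2 Problem Definition

There are $N$ robots. The target is at $\theta_0\in\Theta$, where $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The prior density satisfies $0<\pi_-\le\pi\le\pi_+<\infty$ on $\Theta$. We write $B(\xi,r)$ for an open ball and $A^r$ for the open $r$-neighborhood of $A$.

## 2.1 Model of Binary Sensor

A reading by robot $j$ at position $x$ equals 1 with probability $f_j(|x-\theta_0|^2)$. We assume that a compact interval $J$ contains $|x-\theta|^2$ for all sensing positions $x$ and all $\theta\in\Theta$. Each $f_j$ is $C^\infty$ near $J$, with $0<f_j<1$ and $f_j'\ne0$ on $J$.

This covers Gaussian profiles with peak below 1. It also covers peak 1 when the sensors stay a fixed positive distance from $\Theta$. Log-concavity is not assumed.

## 2.2 Bayesian Filtering from Multiple Sensors

Fix one robot and list its distinct readings, own and received, in order of arrival. Reading $t$ has value $Z_t$ and was taken by robot $j_t$ at $x_t$. With $p_t(\theta)=f_{j_t}(|x_t-\theta|^2)$, the DBF is

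$$\Pi_n(d\theta)\propto\pi(\theta)\prod_{t\le n}p_t(\theta)^{Z_t}(1-p_t(\theta))^{1-Z_t}\,d\theta .$$

We consider two kinds of record.

**(P) Preplanned.** The pairs $(j_t,x_t)$ are deterministic, and the $Z_t$ are independent with means $p_t(\theta_0)$.

**(F) Feedback.** The pair $(j_t,x_t)$ is a function of $Z_1,\dots,Z_{t-1}$. Given these readings, $Z_t$ has mean $p_t(\theta_0)$.

Condition (P) is a special case of (F). Randomness that is independent of the target and of the sensor noise is handled by conditioning on it.

Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws. For $\xi$ in a small neighborhood of $\Theta$, put

$$K_n(\xi)=\sum_{t\le n}\mathrm{kl}(p_t(\theta_0),p_t(\xi)).$$

If $\mathcal L$ is the perpendicular bisector of $\theta_0$ and $\xi\neq\theta_0$, then up to constant factors

$$K_n(\xi)\asymp\sum_{t\le n}\big(|x_t-\xi|^2-|x_t-\theta_0|^2\big)^2=4|\xi-\theta_0|^2\sum_{t\le n}\operatorname{dist}(x_t,\mathcal L)^2. \tag{1}$$

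The *indistinguishable set* is $E(\theta_0)=\{\xi\in\Theta:\sup_nK_n(\xi)<\infty\}$. The filter is *consistent* if $\Pi_n$ converges weakly to $\delta_{\theta_0}$ almost surely. We shall prove two finer properties.

**(L1)** $\Pi_n(A)\to0$ for every compact $A\subset\Theta\setminus E(\theta_0)$.

**(L2)** $\liminf_n\Pi_n(U)>0$ for every open $U$ that meets $E(\theta_0)\cap\operatorname{int}\Theta$.

# 3 Distributed Bayesian Filter via Observation Exchange

## 3.1 Records Produced by LEO

Under LEO, each robot takes one reading per round. It stores the newest reading it knows from every robot, with its time and position, and sends this buffer to its neighbors. Each distinct reading enters the filter once.

If trajectories and links do not depend on the readings, (P) holds whatever the delays and losses. Feedback is covered by the next statement, whose delay bound is Proposition 1 of the LEO manuscript.

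*Proposition 1.* Run LEO on a fixed connected graph, and let each robot choose its position from the readings it obtained in earlier rounds. Then every robot's record satisfies (F), and it lacks at most $N(N-1)$ of the team's readings at any round.

*Proof.* Let $d_{ji}\le N-1$ be the graph distance. By induction, the reading of robot $j$ from round $k$ reaches robot $i$ in round $k+d_{ji}$. This gives the count.

The position of that reading depends on readings of robots $l$ from rounds $k'\le k-1-d_{lj}$. These reach $i$ in round $k'+d_{li}\le k-1+d_{ji}$, so they come earlier in its record. Induction along the record gives (F). ∎

## 3.2 Lifted Form of the DBF

We use the standard linearization of squared ranges:

$$\phi(\theta)=(\theta,|\theta|^2),\qquad a_t=(-2x_t,1),\qquad |x_t-\theta|^2=|x_t|^2+a_t\cdot\phi(\theta).$$

Put $Q_n(v)=\sum_{t\le n}(a_t\cdot v)^2$. The set $\mathcal N=\{v:\sup_nQ_n(v)<\infty\}$ is a linear subspace of $\mathbb R^{d+1}$. By (1), a point $\xi\in\Theta$ lies in $E(\theta_0)$ exactly when $\phi(\xi)-\phi(\theta_0)\in\mathcal N$.

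Two geometric facts will be used often. Every line meets the paraboloid $\phi(\mathbb R^d)$ at most twice. Also, for $v=(y,y')\in\mathbb R^d\times\mathbb R$,

$$\Delta(\theta,v):=\det[D\phi(\theta),v]=y'-2\theta\cdot y. \tag{2}$$

Let $\mathcal V$ be the closed $\rho$-neighborhood of the convex hull of $\phi(\Theta)$. Choose $\rho>0$ so small that the sensor assumptions hold on a compact interval containing all $|x_t|^2+a_t\cdot v$ with $v\in\mathcal V$. Let $L_n(v)$ be the likelihood with success probabilities $f_{j_t}(|x_t|^2+a_t\cdot v)$. Under (F), it sums to 1 over the $2^n$ data strings.

Given $\theta_0$, define $q_t(u)=f_{j_t}(|x_t-\theta_0|^2+u)$ and

$$\epsilon_t=Z_t-q_t(0),\quad b_t(u)=\operatorname{logit}q_t(u)-\operatorname{logit}q_t(0),\quad g_t(u)=\mathrm{kl}(q_t(0),q_t(u)),\quad \omega_t=g_t''(0).$$

For $v\in V:=\mathcal V-\phi(\theta_0)$,

$$\ell_n(v):=\log\frac{L_n(\phi(\theta_0)+v)}{L_n(\phi(\theta_0))}=\sum_{t\le n}\epsilon_tb_t(a_t\cdot v)-D_n(v),\qquad D_n(v):=\sum_{t\le n}g_t(a_t\cdot v).$$

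Compactness gives deterministic positive constants, uniform in $t$ and $\theta_0$, with

$$cu^2\le g_t(u)\le Cu^2,\qquad |g_t'(u)-\omega_tu|\le Cu^2,\qquad c\le\omega_t\le C. \tag{3}$$

Finally, set

$$S_n=\sum_{t\le n}\epsilon_tb_t'(0)a_t,\qquad H_n=\sum_{t\le n}\omega_ta_ta_t^{\top},\qquad G_n=I+H_n,\qquad \|v\|^2=v^\top G_nv .$$

The norm $\|\cdot\|$ depends on $n$. Hölder's inequality gives

$$v^\top G_n^{2/3}v\le|v|^{2/3}\|v\|^{4/3}. \tag{4}$$

*Lemma 1.* Under (F), almost surely there is $C<\infty$ such that, for all $n$ and all $v\in V$,
$$|\ell_n(v)-S_n\cdot v+D_n(v)|\le C\,v^\top G_n^{2/3}v .$$

*Lemma 2.* Under (P), $\sup_n|G_n^{-2/3}S_n|<\infty$ almost surely.

Both lemmas are proved in the Appendix. Neither needs an excitation assumption.

## 3.3 Consistency Proof

### 3.3.1 Proof for static and preplanned sensors

*Theorem 1 (exact exponent).* Assume (P) and let $\theta_0\in\operatorname{int}\Theta$. Almost surely, for every $\delta\in(0,1)$ and every sufficiently small $r>0$, there is a finite random $C$ such that, for all $n$,

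$$\Pi_n(A)\le C\exp\Big\{-(1-\delta)\inf_{A^r}K_n\Big\}\quad\text{for all nonempty Borel }A\subset\Theta, \tag{5}$$

$$\Pi_n(B(\xi,r))\ge C^{-1}\exp\{-(1+\delta)K_n(\xi)\}\quad\text{whenever }B(\xi,r)\subset\Theta. \tag{6}$$

*Proof.* The idea is to show that the volumes near the truth and near any competitor share the factor $(\det G_n)^{-1/2}$, which then cancels.

Translate so that $\theta_0=0$. Then $K_n=D_n\circ\phi$. Take $r$ so small that $B(0,r)\subset\Theta$ and $\phi(\Theta^r)\subset V$. Fix a sample path on which Lemmas 1 and 2 hold.

We choose $\sigma>0$ small in terms of $\delta$ and $r$, and then $\eta\in(0,\min(\rho,1))$ small in terms of $\sigma$ and $r$. Constants $c,C$ may depend on these choices and on the path, but not on $n$, $A$ or $\xi$. The constants in $O(\sigma)$ depend only on the model.

For $w\in V$, let $\Gamma(w)=(|w|^2+D_n(w))^{1/2}$. By (3), the functions $\sqrt{g_t}$ are uniformly Lipschitz. Hence, for a deterministic $\kappa$,

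$$\|w\|\le\kappa\Gamma(w),\qquad|\Gamma(w)-\Gamma(w')|\le\kappa\|w-w'\|. \tag{7}$$

**Step 1: the noise acts as a small shift.** Let $(\lambda_l,e_l)$ be orthonormal eigenpairs of $G_n$. Lemma 2 gives $|e_l\cdot S_n|\le C\lambda_l^{2/3}$. Put

$$v_n=\sum_{\lambda_l>\lambda_*}\lambda_l^{-1}(e_l\cdot S_n)e_l .$$

The coefficient of $e_l$ has modulus at most $C\lambda_l^{-1/3}$. A large $\lambda_*$, independent of $n$, therefore ensures $|v_n|\le\eta$. Since $\sum_{t\le n}|a_t\cdot e_l|^3\le C\lambda_l$, we also have

$$|S_n-H_nv_n|\le C,\qquad v_n^\top G_n^{2/3}v_n\le C,\qquad\sum_{t\le n}|a_t\cdot v_n|^3\le C. \tag{8}$$

For $\theta\in\Theta$, write $w=w(\theta)=\phi(\theta)-v_n\in V$, $\alpha_t=a_t\cdot w$ and $\beta_t=a_t\cdot v_n$. By (8) and (3),

$$S_n\cdot\phi(\theta)=\sum_{t\le n}\omega_t\beta_t(\alpha_t+\beta_t)+O(1),$$

$$g_t(\alpha_t+\beta_t)=g_t(\alpha_t)+\omega_t\big(\alpha_t\beta_t+\tfrac12\beta_t^2\big)+O\big(|\beta_t|\alpha_t^2+|\beta_t|^3\big).$$

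The $\alpha_t$ are bounded, so

$$\sum|\beta_t|\alpha_t^2\le\Big(\sum|\beta_t|^3\Big)^{1/3}\Big(\sum|\alpha_t|^3\Big)^{2/3}\le C\|w\|^{4/3}.$$

By (4) and (8), the error in Lemma 1 at $\phi(\theta)=w+v_n$ is at most $C(1+\|w\|^{4/3})$. With $m_n=\frac12v_n^\top H_nv_n$, it follows that

$$|\ell_n(\phi(\theta))-m_n+\Gamma(w)^2|\le C(1+\|w\|^{4/3})\le\sigma\Gamma(w)^2+C. \tag{9}$$

Define
$$\mu(A)=\sqrt{\det G_n}\int_Ae^{\ell_n(\phi(\theta))-m_n}\pi(\theta)\,d\theta,$$
so that $\Pi_n=\mu/\mu(\Theta)$.

**Step 2: upper bound away from the target.** We claim that, for $A\subset\Theta_*:=\Theta\setminus B(0,r/16)$,

$$\mu(A)\le C\exp\Big\{-(1-O(\sigma))\inf_{A^{r/4}}K_n\Big\}. \tag{10}$$

Consider the map $(\theta,s)\mapsto s\,w(\theta)$ on $\Theta_*\times[\frac12,1]$. By (2), its Jacobian has modulus $s^d\big||\theta|^2+O(\eta)\big|\ge c$. The preimages of a point $z$ satisfy $\phi(\theta)\in v_n+\mathbb Rz$, so there are at most two. Since $\|sw\|\le\|w\|$, the area formula gives, for each $\gamma>0$,

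$$\int_{\Theta_*}e^{-\gamma\|w(\theta)\|^2}d\theta\le C\int_{\mathbb R^{d+1}}e^{-\gamma\|z\|^2}dz=\frac{C_\gamma}{\sqrt{\det G_n}}. \tag{11}$$

For $\theta\in A$, write $w(\theta)=(y,y')$ and put $s=y'/|y|^2$. Then $s\,w(\theta)=\phi(sy)$. For small $\eta$ we have $|s-1|\le\sigma$ and $|sy-\theta|<r/4$. By (7),

$$\inf_{A^{r/4}}K_n\le\Gamma(sw)^2\le(1+\kappa^2\sigma)^2\,\Gamma(w)^2 .$$

By (9) and (7), the integrand of $\mu$ is at most $Ce^{-(1-2\sigma)\Gamma(w)^2}e^{-\sigma\|w\|^2/\kappa^2}$. Now (11) proves (10).

**Step 3: lower bounds at the target and at a competitor.** Let $\xi\in\Theta^r$ with $|\xi|\ge r/4$. Let $\iota\in\{0,1\}$, and suppose that $B(\iota\xi,r/4)\subset\Theta$. We claim that

$$\mu(B(\iota\xi,r/4))\ge C^{-1}\exp\{-(\iota+O(\sigma))K_n(\xi)\}. \tag{12}$$

The paraboloid is the zero set of $h(y,y')=y'-|y|^2$. Take $z$ with $\|z\|\le\eta$, so that $|z|\le\eta$. For $s\in[-1,2]$,

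$$h(s\phi(\xi)+v_n+z)=s(1-s)|\xi|^2+O(\eta).$$

For small $\eta$, this has opposite signs at $s=\iota\pm\sigma$. Hence $w(\theta)=s\phi(\xi)+z$ for some $\theta$ and some $s$ with $|s-\iota|\le\sigma$. This $\theta$ satisfies $|\theta-\iota\xi|\le\sigma|\xi|+2\eta<r/4$, and by (7),

$$\Gamma(w(\theta))\le(\iota+\kappa^2\sigma)\Gamma(\phi(\xi))+\kappa. \tag{13}$$

Let $T$ be the set of $\theta\in B(\iota\xi,r/4)$ that satisfy (13). We have shown that

$$\Phi(\theta,s)=w(\theta)-s\phi(\xi)$$

maps $T\times[\iota-\sigma,\iota+\sigma]$ onto a set containing the ellipsoid $\{\|z\|\le\eta\}$. The Jacobian of $\Phi$ is bounded, so $\operatorname{vol}T\ge c/\sqrt{\det G_n}$. On $T$, (13) gives $\Gamma(w)^2\le(\iota+O(\sigma))K_n(\xi)+C$. With (9), this proves (12).

**Step 4: upper bound on the total mass.** Let $\xi$ be as in Step 3. On $B(0,r/16)\times[0,1/\|\phi(\xi)\|]$, the map $\Phi$ is at most two-to-one. Its Jacobian has modulus $\big||\xi|^2-2\theta\cdot\xi\big|\ge|\xi|^2/2$, and $\|\Phi\|^2\le2\|w\|^2+2$. The area formula and (9) give $\mu(B(0,r/16))\le C\|\phi(\xi)\|$. Adding (10) for $A=\Theta_*$,

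$$\mu(\Theta)\le C(1+\|\phi(\xi)\|)\le Ce^{\sigma K_n(\xi)}. \tag{14}$$

**Step 5: conclusion.** If $A$ meets $B(0,r/2)$, then $0\in A^r$ and (5) is trivial. Otherwise every $\xi\in A^{r/4}$ has $|\xi|\ge r/4$. Choose one at which $K_n$ is within 1 of its infimum over $A^{r/4}$. Then (10), and (12) with $\iota=0$, give

$$\mu(A)\le C\exp\Big\{-(1-\delta)\inf_{A^r}K_n\Big\}\,\mu(B(0,r/4)).$$

This proves (5).

The choice $A=\Theta\setminus B(0,r/2)$ also gives $\Pi_n(B(0,r/2))\ge1/C$, which proves (6) for $|\xi|<r/2$. For $|\xi|\ge r/2$, divide (12) with $\iota=1$ by (14). ∎

*Corollary 1 (consistency of DBF).* Assume (P). For every interior $\theta_0$, (L1) and (L2) hold almost surely. Moreover, the following are equivalent.

1. The DBF is consistent at every interior location.
2. Some estimator based on the robot's record converges in probability to $\theta_0$, for every interior $\theta_0$.
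3. For every hyperplane $\mathcal L$ that meets $\operatorname{int}\Theta$,
$$\sum_{t=1}^\infty\operatorname{dist}(x_t,\mathcal L)^2=\infty .$$

*Proof.* The set $\{\xi\in\mathbb R^d:\phi(\xi)-\phi(\theta_0)\in\mathcal N\}$ is closed. A compact $A\subset\Theta\setminus E(\theta_0)$ therefore has a compact neighborhood on which $K_n\uparrow\infty$. The divergence is uniform by Dini's theorem, so (5) gives (L1). Property (L2) follows from (6).

Assume statement 3. The bisector of an interior $\theta_0$ and any other point of $\Theta$ contains their midpoint, which is interior. By (1), $E(\theta_0)=\{\theta_0\}$, and (L1) gives statement 1. Statement 1 implies statement 2 by taking the posterior mean.

If statement 3 fails for $\mathcal L$, choose two distinct interior points that are mirror images in $\mathcal L$. By (1), the divergence between their data laws stays bounded. By the data processing inequality, no sequence of tests between them has both error probabilities tending to 0. So statement 2 fails. ∎

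*Remark 1.* The planar positions $x_t=((-1)^t,(t\log(t+1))^{-1/2})$ satisfy statement 3. Yet the information against the mirror image in the horizontal axis grows only like $\log\log n$. This is far below both $n^p$ and $\log n$.

*Remark 2.* For static sensors, statement 3 says that the sensors heard infinitely often do not all lie in one hyperplane crossing the field. How rarely they are heard does not matter.

*Remark 3.* On a fixed connected graph, Proposition 1 shows that each robot's $K_n$ differs from a fusion center's by a bounded amount. Every robot thus attains the centralized exponent.

### 3.3.2 Proof for sensors moving under feedback

Under (F), the sets $\mathcal N$ and $E(\theta_0)$ are random, and Lemma 2 is unavailable.

*Theorem 2.* Assume (F). For Lebesgue-almost every $\theta_0\in\Theta$, (L1) and (L2) hold almost surely. In particular, for such $\theta_0$ and up to null events, $\Pi_n$ converges to $\delta_{\theta_0}$ when $E(\theta_0)=\{\theta_0\}$, and fails to do so when $E(\theta_0)$ contains a second interior point.

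*Proof.* Following Doob (1949), draw the target $\vartheta$ from the prior and work under the joint law $\mathbb P$. By Fubini's theorem, it suffices to prove (L1) and (L2) $\mathbb P$-almost surely.

By martingale convergence, $\Pi_n$ converges weakly almost surely to $\Pi_\infty$, the law of $\vartheta$ given all the data. By the portmanteau theorem, we need only show that, almost surely,

$$E(\vartheta)\cap\operatorname{int}\Theta\ \subset\ \operatorname{supp}\Pi_\infty\ \subset\ E(\vartheta). \tag{15}$$

Define $\ell_n$ and $S_n$ with $\theta_0=\vartheta$. Lemma 1, (3) and (4) give deterministic constants $0<c_0<C_0$ and a finite random $X\ge0$ such that

$$S_n\cdot v-C_0Q_n(v)-X\le\ell_n(v)\le S_n\cdot v-c_0Q_n(v)+X\qquad(n\ge1,\ v\in V). \tag{16}$$

Suppose that $Z_1,\dots,Z_n$ determine a Borel set $T\subset\Theta\times\mathbb R$ and a smooth map $\Psi:T\to\mathcal V$ that is at most two-to-one. Then

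$$\mathbb E\int 1_T(\vartheta,s)\,|\operatorname{Jac}\Psi(\vartheta,s)|\,e^{\ell_n(\Psi(\vartheta,s)-\phi(\vartheta))}\,ds\le2\pi_+\operatorname{vol}\mathcal V. \tag{17}$$

To see this, note that the joint density $\pi(\theta)L_n(\phi(\theta))$ cancels the denominator of the likelihood ratio. By the area formula, each data string then contributes at most $2\pi_+\int_{\mathcal V}L_n$. These likelihoods sum to 1.

**The right inclusion.** Let $\hat\theta_n$ maximize $L_n\circ\phi$ on $\Theta$, and put $u_n=\phi(\hat\theta_n)-\phi(\vartheta)$. Since $\ell_n(u_n)\ge0$, (16) gives $S_n\cdot u_n\ge c_0Q_n(u_n)-X$. Let $s_0=c_0/(2C_0)$. A second use of (16) gives

$$\ell_n(su_n)\ge\tfrac14c_0s_0Q_n(u_n)-2X\qquad(s_0/2\le s\le s_0).$$

Apply (17) to $\Psi(\theta,s)=(1-s)\phi(\theta)+s\phi(\hat\theta_n)$, for these $s$ and $\theta\ne\hat\theta_n$. This map is injective, because a line through $\phi(\hat\theta_n)$ meets the paraboloid at most once more. By (2), its Jacobian is $(1-s)^d|\hat\theta_n-\theta|^2$. Hence

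$$|\hat\theta_n-\vartheta|^2\exp\{\tfrac14c_0s_0Q_n(u_n)\}\quad\text{is bounded in probability.} \tag{18}$$

Let $\mathrm{pr}$ be the orthogonal projection onto $\mathcal N^\perp$. It is a measurable function of the data, since $\mathcal N$ is the range of $\lim_n(I+\sum_{t\le n}a_ta_t^\top)^{-1}$.

Fix $\varepsilon>0$. On each path, Dini's theorem shows that $Q_n\to\infty$ uniformly on bounded subsets of $\{|\mathrm{pr}\,v|\ge\varepsilon\}$. Also, $|\mathrm{pr}\,u_n|\ge\varepsilon$ forces $|\hat\theta_n-\vartheta|\ge c\varepsilon$. So (18) implies that $\mathrm{pr}\,u_n\to0$ in probability.

It follows that $\mathrm{pr}\,\phi(\vartheta)$ is almost surely a function of the data. Hence $\Pi_\infty$ is carried by the closed set $\{\theta\in\Theta:\mathrm{pr}\,\phi(\theta)=\mathrm{pr}\,\phi(\vartheta)\}=E(\vartheta)$.

**The left inclusion.** For $v=(y,y')$ with $y\ne0$, put

$$\tau_v(\theta)=\Delta(\theta,v)/|y|^2,\qquad R_v\theta=\theta+\tau_v(\theta)y .$$

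The map $R_v$ is the reflection in the hyperplane $\{2x\cdot y=y'\}$, and $\phi(R_v\theta)-\phi(\theta)=\tau_v(\theta)v$.

Consider closed balls $U,U'\subset\Theta$ and $\mathcal B\subset\mathbb R^{d+1}$ with rational centers and radii. Call the triple *admissible* if $y\ne0$, $\tau_v(\theta)\ne0$ and $R_v\theta\in U'$ for all $\theta\in U$ and $v\in\mathcal B$. Fix such a triple, let $\nu_n$ minimize $Q_n$ on $\mathcal B$, and put

$$\Omega=\{\vartheta\in U,\ \sup_nQ_n(\nu_n)<\infty\}.$$

We claim that $\Pi_\infty(U')>0$ almost surely on $\Omega$.

Apply (17) to $\Psi(\theta,s)=\phi(\theta)+s\nu_n$ on $U\times[-s_1,s_1]$, with $s_1>0$ so small that the image lies in $\mathcal V$. The Jacobian is bounded away from zero. By (16), $1_\Omega\int_{-s_1}^{s_1}e^{sS_n\cdot\nu_n}ds$ is bounded in probability, and so is $1_\Omega|S_n\cdot\nu_n|$. By (16) again, so is $1_\Omega|\Lambda_n|$, where

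$$\Lambda_n=\ell_n\big(\phi(R_{\nu_n}\vartheta)-\phi(\vartheta)\big).$$

Reflections preserve volume. Summing over data strings and substituting $\theta'=R_{\nu_n}\theta$ therefore gives

$$\mathbb P\big(\vartheta\in U,\ \Lambda_n\ge-m,\ \Pi_n(U')\le\varepsilon\big)\le\frac{\pi_+}{\pi_-}e^m\,\mathbb E\big[\Pi_n(U')1_{\{\Pi_n(U')\le\varepsilon\}}\big]\le\frac{\pi_+}{\pi_-}e^m\varepsilon .$$

If $\Pi_\infty(U')=0$, then $\Pi_n(U')\to0$ because $U'$ is closed. Thus

$$\mathbb P(\Omega,\ \Pi_\infty(U')=0)\le\sup_n\mathbb P(\Omega,\ \Lambda_n<-m)+\frac{\pi_+}{\pi_-}e^m\varepsilon .$$

Letting $\varepsilon\to0$ and then $m\to\infty$ proves the claim. It holds simultaneously for the countably many admissible triples.

Almost surely, $\vartheta$ is interior and lies in $\operatorname{supp}\Pi_\infty$. Let $\xi\ne\vartheta$ belong to $E(\vartheta)\cap\operatorname{int}\Theta$. Then $v=\phi(\xi)-\phi(\vartheta)$ lies in $\mathcal N$, with $\tau_v(\vartheta)=1$ and $R_v\vartheta=\xi$. By continuity, every neighborhood of $\xi$ contains the ball $U'$ of an admissible triple with $\vartheta\in U$ and $v\in\mathcal B$. The event $\Omega$ occurs for that triple, so $\xi\in\operatorname{supp}\Pi_\infty$. This proves (15). ∎

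# 4 Limits on Extending the Theorems

In both examples, $\Theta$ is the closed disc of radius 3 about the origin, $f(s)=\frac12\exp(-s/2)$, and the target is at $e=(1,0)$.

## 4.1 An Exceptional Location under Feedback

The first example lets past noise steer the sensor, as in the least squares counterexample of Lai and Wei (1982).

*Proposition 2.* There is a feedback policy for one robot such that $E(\theta)=\{\theta\}$ for every $\theta$ and every data sequence, but $\liminf_n\Pi_n(B(e,1/2))=0$ almost surely when $\theta_0=e$.

*Proof.* Write $F(\varrho)=f(\varrho^2)$. Stage $k$ of the policy has three parts.

1. Read once at each of $(0,0)$, $(1,0)$ and $(0,1)$. Let $T\ge k$ be the total number of readings so far.
2. Read at the origin until, after $m$ such readings, their frequency of ones is $\hat p_1=F(1+2\beta)$ for some $\beta\in[T/\sqrt m,1/4]$.
3. Read $m$ times at $-\beta e$, obtaining the frequency $\hat p_2$.

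When $\theta_0=e$, part 2 ends almost surely by the law of the iterated logarithm. Abandon the stage if part 2 exceeds a finite cap, chosen from $T$ and $k$ so that this has conditional probability at most $k^{-2}$ when $\theta_0=e$. Part 1 then recurs forever on every path, so $\mathcal N=\{0\}$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every late stage is completed and satisfies $|\hat p_2-F(1+\beta)|\le\sqrt{k/m}$. Put $M=\beta\sqrt m\ge T\ge k$. The likelihood of parts 2 and 3 is proportional to $\exp(-Y(\theta))$, where

$$Y(\theta)=m\,\mathrm{kl}(\hat p_1,F(|\theta|))+m\,\mathrm{kl}(\hat p_2,F(|\theta+\beta e|)).$$

On $B(e,1/2)$ we have $|\theta+\beta e|\ge|\theta|$. So either $|\theta|$ differs from $1+2\beta$, or $|\theta+\beta e|$ differs from $1+\beta$, by at least $\beta/2$. Since $\sqrt{k/m}\le\beta/\sqrt M$, Pinsker's inequality gives, for large $k$,

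$$Y(\theta)\ge cM^2+cm(|\theta|-1-2\beta)^2 .$$

The integral of $\exp(-Y)$ over this ball is therefore at most $Cm^{-1/2}\exp(-cM^2)$.

Now take $\theta=-\varrho(\cos\alpha,\sin\alpha)$ with $|\varrho-1-2\beta|\le m^{-1/2}$ and $|\alpha|\le M^{-1/2}$. Then

$$|\theta+\beta e|^2=(\varrho-\beta)^2+2\varrho\beta(1-\cos\alpha)=(1+\beta)^2+O(m^{-1/2}).$$

Hence $Y\le CM$ on a set of area at least $c(mM)^{-1/2}$.

The earlier $T\le M$ readings change likelihood ratios by a factor of at most $\exp(CM)$. At the end of stage $k$, the posterior mass of $B(e,1/2)$ is thus at most $C\sqrt M\exp(CM-cM^2)$, which tends to 0. ∎

## 4.2 An Elliptical Sensor

The second example uses the preference of Bayesian integrals for degenerate zeros, which is familiar from singular learning theory (Watanabe, 2009).

Place sensors with profile $f$ at $(0,0)$, $(2,0)$ and $(0,2)$. The filter receives the first in every round. It receives each of the other two infinitely often, but only $o(\log k)$ times by round $k$, on a fixed schedule. By Corollary 1, it is consistent at every interior location.

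*Proposition 3.* Add a correctly modelled sensor with detection probability $f(\theta_1^2+2(\theta_2+\frac14)^2)$, received in every round. When $\theta_0=e$, the posterior converges almost surely to the point mass at $(0,-1)$.

*Proof.* Let $u(\theta)=(|\theta|^2-1,\ \theta_2(\theta_2+1))$. For the two frequent sensors, the argument of $f$ differs from its true value by $u_1$ and by $u_1+u_2$. By the law of the iterated logarithm, their noise contributes $O(|u|\sqrt{k\log\log k})$ to the log-likelihood ratio. The rare sensors contribute $o(\log k)$.

So, uniformly in $\theta$, the log-likelihood ratio at round $k$ lies between $-Ck|u|^2-o(\log k)$ and $-ck|u|^2+o(\log k)$.

The zeros of $u$ are $\pm e$ and $(0,-1)$, and $Du$ is invertible at $\pm e$. The unnormalized mass outside any neighborhood of $(0,-1)$ is therefore at most $k^{-1+o(1)}$.

At $(0,-1)$ the two level curves are tangent. We have $|u|\le Ck^{-1/2}$ on an annular sector there of width $k^{-1/2}$ and angle $k^{-1/4}$. This sector has mass at least $k^{-3/4-o(1)}$, which dominates. ∎

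# Appendix

## Proof of Lemma 1

Let $h_t=a_t^\top G_t^{-1}a_t$. We apply the determinant argument of Lai and Wei (1982) to subsequences.

For a set $T$ of $m$ indices, put $\tilde G_t=I+\sum_{s\in T,\,s\le t}\omega_sa_sa_s^\top\preceq G_t$. For $t\in T$,

$$\omega_th_t\le\omega_ta_t^\top\tilde G_t^{-1}a_t=1-\frac{\det\tilde G_{t-1}}{\det\tilde G_t}\le\log\frac{\det\tilde G_t}{\det\tilde G_{t-1}}.$$

Summing gives $\sum_{t\in T}h_t\le C\log(1+m)$. So the $m$th largest of $h_1,\dots,h_n$ is at most $C\log(1+m)/m$. In particular, $\sum_th_t^{4/3}$ has a deterministic finite bound.

Let $A_t=G_t^{-2/3}$. These matrices are predictable, and they decrease in the semidefinite order by the Löwner–Heinz inequality. Jensen's inequality gives $a_t^\top A_ta_t\le|a_t|^{2/3}h_t^{2/3}$.

Put $\psi_t(v)=\int_0^1(1-s)\,b_t''(s\,a_t\cdot v)\,ds$. By Taylor's formula,

$$\ell_n(v)-S_n\cdot v+D_n(v)=v^\top W_n(v)v,\qquad W_n=\sum_{t\le n}\epsilon_t\psi_t\,a_ta_t^\top .$$

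The $\psi_t$ are predictable and uniformly bounded in the Hilbert space $\mathcal H=W^{d+1,2}(\operatorname{int}V)$. By Sobolev embedding on a bounded convex domain, the supremum norm is at most a constant times the norm of $\mathcal H$.

Let $Y_n$ be the sum of the squared $\mathcal H$-norms of the entries of $A_n^{1/2}W_nA_n^{1/2}$. For a symmetric matrix $W$, the quantity $\operatorname{tr}(AWAW)$ is monotone in $A\succeq0$. Apply this to each coefficient of $W_{n-1}$ in an orthonormal basis of $\mathcal H$. Since $\epsilon_n$ has conditional mean zero,

$$\mathbb E[Y_n\mid Z_1,\dots,Z_{n-1}]\le Y_{n-1}+C(a_n^\top A_na_n)^2\le Y_{n-1}+C'h_n^{4/3}.$$

Thus $Y_n-C'\sum_{t\le n}h_t^{4/3}$ is a supermartingale that is bounded below. Hence $\sup_nY_n<\infty$ almost surely. Finally,

$$|v^\top W_n(v)v|\le C\sqrt{Y_n}\;v^\top A_n^{-1}v=C\sqrt{Y_n}\;v^\top G_n^{2/3}v .\qquad∎$$

## Proof of Lemma 2

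This lemma is a quantitative relative of the theorem of Lai et al. (1978). The proof combines a standard Gaussian comparison with the Bayesian martingale used by Sternby (1977). We first show that, for $R\ge1$,

$$\mathbb E\sup_n|(H_n+RI)^{-1}S_n|^2\le C/R. \tag{19}$$

Write $S_n=\sum_{t\le n}\zeta_t\sqrt{\omega_t}\,a_t$, where the $\zeta_t$ are independent, centered and bounded by a constant $b$. Over a finite horizon, the supremum in (19) is a convex function of $(\zeta_t)$, homogeneous of degree two.

By convexity in each coordinate, its mean does not decrease when the $\zeta_t$ are replaced by independent symmetric signs times $b$. By Jensen's inequality given the signs, it does not decrease when these are replaced by $b\gamma_t/\mathbb E|\gamma_t|$, with $\gamma_t$ independent standard normal. It therefore suffices to prove (19) for $S_n^\gamma=\sum_{t\le n}\gamma_t\sqrt{\omega_t}\,a_t$.

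Let $\beta\sim N(0,R^{-1}I)$ be independent of $(\gamma_t)$, and put $y_t=\sqrt{\omega_t}\,a_t\cdot\beta+\gamma_t$. Then

$$\mathbb E[\beta\mid y_1,\dots,y_n]-\beta=(H_n+RI)^{-1}(S_n^\gamma-R\beta).$$

By Doob's maximal inequality, the expected squared supremum of the left side is at most $9(d+1)/R$. Averaging over $\beta$ with Jensen's inequality removes the term $R\beta$. This proves (19).

For $\lambda\ge1$, choose $k\ge0$ with $2^k\le\lambda<2^{k+1}$. Then $\lambda^{-4/3}\le9\cdot2^{2k/3}(\lambda-1+2^k)^{-2}$. Applying this to the eigenvalues of $G_n$ gives

$$|G_n^{-2/3}S_n|^2\le9\sum_{k\ge0}2^{2k/3}\,|(H_n+2^kI)^{-1}S_n|^2 .$$

By (19), the supremum over $n$ has expectation at most $C\sum_k2^{-k/3}<\infty$. ∎
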